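# Power-Expected-Posterior Priors in Normal Location Mixtures: Exact Penalties and Failures of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In normal regression, the power-expected-posterior (PEP) prior and its diffuse-reference (DR) and concentrated-reference (CR) variants all charge the Schwarz penalty and are consistent. Fouskakis, Ntzoufras and Perrakis suggested carrying the methodology over to Gaussian mixtures. We examine this for location mixtures with known spherical variance, symmetric Dirichlet weights, a normal baseline prior of polynomial scale $g_0\ge n^2$, and the default power and imaginary sample size.

The original PEP prior then has two readings, density-normalized and variance-inflated. We find the exact coefficient of $\log n$ charged for a redundant component by each reading and by CR-PEP. For univariate data, uniform weights and $g_0=n^2$, the three values are $1/4$, $1/2$ and $3/4$, against Schwarz's $1$. The variance-inflated prior becomes inconsistent once $g_0$ exceeds an explicit power of $n$, and we obtain the limits of its Bayes factors. DR-PEP is inconsistent already at the defaults: it selects a single normal whenever the true mixture lies within a fixed positive Kullback–Leibler distance of one.

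## 1 Introduction

### 1.1 Prelude

We consider the choice of the number of components of a normal location mixture. Let $\phi$ be the standard normal density on $\mathbb R^q$ and put $\phi_t=\phi(\cdot-t)$. Under model $M_K$ the observations $\mathbf y=(y_1,\dots,y_n)$ are independent with density

$$f_\theta=\sum_{k=1}^K w_k\phi_{\mu_k},\qquad \theta=(w,\mu_1,\dots,\mu_K).\tag{1.1}$$

For a density $f$ we write $f(\mathbf y)=\prod_i f(y_i)$. A prior on $\theta$ gives a marginal likelihood $m_K(\mathbf y)$ and Bayes factors $BF_{K,K'}=m_K(\mathbf y)/m_{K'}(\mathbf y)$.

The data come from a fixed mixture $f_0$ with $K_0$ distinct means $\mu_j^0$ and positive weights $w_j^0$. The models $M_1,\dots,M_{\bar K}$, with $\bar K>K_0$ fixed, have fixed positive prior probabilities. A procedure is *consistent* if the posterior probability of $M_{K_0}$ tends to one in probability. It has *penalty* $a$ if

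$$\log BF_{K,K_0}=-(K-K_0)\,a\log n+o_p(\log n)\qquad\text{for all }K>K_0.\tag{1.2}$$

Counting parameters as in Schwarz (1978) gives $a=(q+1)/2$.

### 1.2 Motivation

An expected-posterior prior (Pérez and Berger, 2002) averages a posterior over imaginary data drawn from a reference model. The PEP prior (Fouskakis et al., 2015) also tempers the imaginary likelihood. The DR and CR variants (Fouskakis et al., 2018) leave the tempered likelihood unnormalized.

For normal regression, Fouskakis, Ntzoufras and Perrakis (2020) show that DR-PEP equals the conditional PEP prior and that both variants behave like BIC. Their discussion names Gaussian mixtures as a further application. They note that BIC-consistency must be examined model by model, but they expect the results of Schwarz and of Kass and Wasserman (1995) to remain applicable.

Outside normal regression, Fouskakis et al. (2018) give empirical evidence of consistency, and Porwal and Rodríguez (2021) prove it for a Laplace version of the prior in logistic regression. Pérez and Berger (2001) apply expected-posterior priors to mixtures. We know of no asymptotic analysis of PEP priors in mixtures.

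For a *fixed* prior, mixtures are known to violate the Schwarz expansion (Watanabe, 2009), although order selection remains consistent (Chambaz and Rousseau, 2008). The relevant exponent, called $\lambda$ below, appears in Rousseau and Mengersen (2011). Those results do not cover PEP priors, which change with $n$ and are themselves built from posteriors in an overfitted mixture.

Under the specification of Section 2.1 we obtain:

- the exact penalties of CR-PEP and of both readings of the original PEP prior, the last two being always below $(q+1)/2$ (Theorem 1);
- the critical baseline scale for consistency of the variance-inflated reading, and its limiting Bayes factors above that scale (Theorem 2);
- inconsistency of DR-PEP, by underfitting, for true mixtures close enough to a single normal (Theorem 3).

Section 2 defines the priors. Section 3 studies first their dispersion and then their marginal likelihoods. Section 4 concludes, and the longer derivations are in the Appendix.

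## 2 Background Information

### 2.1 PEP prior variants for mixtures

Fix $\alpha>0$. Under $\Pi_K^s$, let $w\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and $\mu_k\sim N(0,n^sI)$, all independently. The baseline prior is $\Pi=\Pi_K^b$ with $b\ge1$ fixed. For $M_1$ this is the $g$-prior with $g_0=n^{b+1}$, so $b=1$ is the default of Fouskakis et al. (2020).

As in that paper, the power parameter and the imaginary sample size both equal $n$, and the reference model is the simplest one, $M_1$. Each prior below is the law of $\theta$ in the scheme

$$t\sim N(0,n^bI),\qquad y_1^*,\dots,y_n^*\mid t\ \overset{iid}{\sim}N(t,\tau I),\qquad \theta\mid\mathbf y^*\ \propto\ h_\theta(\mathbf y^*)\,\Pi(d\theta).\tag{2.1}$$

| Prior | $h_\theta$ | $\tau$ |
|---|---|---|
| density-normalized (DN) | $f_\theta^{1/n}/\int f_\theta^{1/n}$ | $n$ |
| variance-inflated (VI) | density of $\sum_k w_kN(\mu_k,nI)$ | $n$ |
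| diffuse-reference (DR) | $f_\theta^{1/n}$ | $n$ |
| concentrated-reference (CR) | $f_\theta^{1/n}$ | $1$ |

DN applies the original definition literally. VI tempers each normal component, as the remark on mixtures in Fouskakis et al. (2020) suggests. In normal regression the first three constructions coincide.

All four priors are proper. We write $\Pi^\bullet=\psi^\bullet\,\Pi$ for them and $m_K^\bullet$ for their marginal likelihoods. The marginal likelihood under $\Pi_K^s$ is $m_K^s$.

### 2.2 Likelihood bounds

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Fix a small $\eta>0$ and put $\varepsilon=n^{-1/2+\eta}$. Inequalities are asserted for large $n$. The positive constants $c,C$ may change between occurrences, and the constant in an exponent $O(\eta)$ does not depend on $\eta$. A quantity is *negligible* if it is $O_p(n^{-A})$ for every $A$.

Suppose a sample of size $n$ has law $P$, with positive marginal density $p$. Let $L_\theta$ be the likelihood ratio of $p_\theta$ to $p$, and $P_\theta$ the corresponding law of the sample. For every non-random measure $\nu$,

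$$E\int L_\theta\,\nu(d\theta)=\int\nu(d\theta).\tag{2.2}$$

Call a set $\mathcal C$ *close to* $p$ if, for each $r\ge1$, there is a constant $B_r$ such that $\int(p/p_\theta)^rp\le1+B_r/n$ on $\mathcal C$. When $p$ is a fixed normal mixture, it suffices that

$$|p_\theta/p-1|\le Cn^{-1/2}e^{C|y|},\qquad p/p_\theta\le Ce^{C|y|}.\tag{2.3}$$

To see this, integrate $x^{-r}\le1-r(x-1)+C_r(x-1)^2\max(1,x^{-r-2})$ at $x=p_\theta/p$.

The next lemma is a version of the usual prior-mass and testing bounds (Ghosal et al., 2000). It is proved in Appendix A.

**Lemma 1.**

(a) *If $\mathcal C$ is close to $p$, then $P\{\int_{\mathcal C}L_\theta\,d\nu\le x\,\nu(\mathcal C)\}\le e^{B_r}x^r$ for $x>0$. Also, $P_\theta(S)\ge e^{-B_1}P(S)^2$ for every event $S$ and every $\theta\in\mathcal C$.*

(b) *Let $p_\theta$ be $f_\theta$, or $h_\theta$ for DN or VI, and let $s\ge0$. For every $A$, uniformly in $p$,*

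$$P\Big\{\int_{H(p_\theta,p)>\varepsilon}L_\theta\,d\Pi_K^s>n^{-A}\Big\}\le n^{-A}.$$

## 3 Properties of PEP variants in normal location mixtures

### 3.1 Baseline component

Define

$$\lambda=\min\Big\{\frac\alpha2,\frac q4\Big\},\qquad \omega(s)=\min\Big\{\alpha,\ \lambda+\frac{sq}2\Big\},\qquad e(s)=\frac{K_0-1+K_0q(1+s)}2 .$$

The two terms of $\omega(s)$ correspond to two ways of hiding a redundant component. It may have weight of order $1/n$ and lie anywhere, or it may lie near the data. Put

$$\mathcal N=\{H(f_\theta,f_0)\le\varepsilon\},\qquad \mathcal B=\{\max_k|\mu_k|\le n^{2\eta}\}.$$

**Lemma 2.** *Let $s\ge0$.*

(a) *Every $\theta\in\mathcal N$ has $K_0$ components with means bounded by a constant. In particular, $\mathcal N$ is empty for $K<K_0$. For $K\ge K_0$,*

$$\Pi^s_K(\mathcal N)\le n^{-e(s)-(K-K_0)\omega(s)+O(\eta)},\qquad \Pi^s_K(\mathcal N\cap\mathcal B)\le n^{-e(s)-(K-K_0)(\lambda+sq/2)+O(\eta)}.$$

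(b) *For $K\ge K_0$ there are sets $\mathcal C_1,\mathcal C_2$, close to $f_0$, with*

$$\Pi^s_K(\mathcal C_1)\ge c\,n^{-e(s)-(K-K_0)(\lambda+sq/2)},\qquad \Pi^s_K(\mathcal C_2)\ge c\,n^{-e(s)-(K-K_0)\alpha}.$$

*On $\mathcal C_1$ all means are bounded and all weights are at least $1/n$.*

The proof is in Appendix B. Combine Lemma 2(b) with Lemma 1(a) for a lower bound, and Lemma 2(a) with Lemma 1(b) and (2.2) for an upper bound. Since $\eta$ is arbitrary, for $K\ge K_0$ we get

$$\frac{m_K^s(\mathbf y)}{f_0(\mathbf y)}=n^{-e(s)-(K-K_0)\omega(s)+o_p(1)},\tag{3.1}$$

$$\int_{\max_k|\mu_k|\le\log n}\frac{f_\theta(\mathbf y)}{f_0(\mathbf y)}\,d\Pi_K^s\le n^{-e(s)-(K-K_0)(\lambda+sq/2)+o_p(1)}.\tag{3.2}$$

For $K<K_0$ the ratio in (3.1) is negligible.

### 3.2 Prior distributions and dispersion

#### 3.2.1 Density-normalized and variance-inflated PEP priors

Rescale by setting $z_i=y_i^*/\sqrt n$ and $u_k=\mu_k/\sqrt n$. Let $p_\theta$ be the density of $z_i$ under $h_\theta$, and put $\widetilde m_K(\mathbf z)=\int p_\theta(\mathbf z)\,d\Pi$. By (2.1),

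$$\psi^\bullet(\theta)=E_{\mathbf z\sim p_\theta}\big[\widetilde m_1(\mathbf z)/\widetilde m_K(\mathbf z)\big].\tag{3.3}$$

Thus the prior gives back whatever penalty the imaginary data impose on $M_K$. Per component, this turns out to be

$$\gamma_{VI}=\omega(b-1),\qquad\gamma_{DN}=bq/2 .$$

**Lemma 3.** *Let $\bullet$ be DN or VI.*

(a) *For $K\ge K_0$ we have $\psi^\bullet\ge n^{(K-1)\gamma_\bullet-O(\eta)}$ on $\mathcal C_1$. For VI this also holds on $\mathcal C_2$.*

(b) *For every $K$ and $A$, the prior $\Pi^\bullet$ is the sum of a measure of mass $O(n^{-A})$ and a measure $\widetilde\psi\,\Pi$ with $\widetilde\psi\le n^{O(1)}$. On $\mathcal N$ we have $\widetilde\psi\le n^{(K-1)\gamma_\bullet+O(\eta)}$. For DN, $\widetilde\psi$ vanishes on $\mathcal N\setminus\mathcal B$.*

The proof is in Appendix C.

#### 3.2.2 Concentrated-reference PEP prior

CR-PEP changes the baseline only by bounded factors where it matters:

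$$\psi^{CR}\le C\ \text{ everywhere},\qquad \psi^{CR}\ge c\ \text{ on }\mathcal C_1\cup\mathcal C_2.\tag{3.4}$$

To prove this, put $S^2=n^{-1}\sum_i|y_i^*-\bar y^*|^2$. Hölder's inequality and the inequality of arithmetic and geometric means give

$$e^{-S^2/2}f_\theta(\bar y^*)\le f_\theta(\mathbf y^*)^{1/n}\le n^{-1}\sum_if_\theta(y_i^*).$$

Let $m=\int f_\theta\,d\Pi$, the $N(0,(n^b+1)I)$ density. Integrating the display shows that the normalizing constant of the posterior in (2.1) lies between $e^{-S^2/2}m(\bar y^*)$ and $m(0)$.

The mean $\bar y^*$ is independent of the residuals $y_i^*-\bar y^*$. Its density $m'$ is that of $N(0,(n^b+1/n)I)$, and $m'\le2^{q/2}m$. Also $nS^2\sim\chi^2_{(n-1)q}$. Integrating first over $\bar y^*$ yields

$$e^{-q/2}\,\frac{\int f_\theta m'}{m(0)}\le\psi^{CR}(\theta)\le2^{q/2}Ee^{S^2/2}\le(2e)^{q/2}.$$

On $\mathcal C_1\cup\mathcal C_2$ the density $f_\theta$ gives mass at least $c$ to the unit ball. This proves (3.4).

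#### 3.2.3 Diffuse-reference PEP prior

DR-PEP fits components of unit variance to imaginary data of variance $n$. The means therefore spread out like $K$-means centres, at mutual distances of order $\sqrt n$. Let $\mathcal E$ be the event that at least two means have norm at most $n^{1/3}$.

**Lemma 4.** *For $K\ge2$ there is $\kappa=\kappa(q,K)>0$ such that*

$$\Pi^{DR}\le C\,\mathrm{Dir}(\alpha,\dots,\alpha)\otimes(\nu_1+\nu_2),$$

*where $\nu_1$ and $\nu_2$ are measures on the means with the following properties:*

- *$\nu_1$ has mass at most $e^{-\kappa n}$, and $\nu_2(\mathcal E)=0$;*
- *under $\nu_2$, each $\mu_k$ has density at most $Cn^{-bq/2}$ on the ball of radius $\sqrt n$.*

*If $q=1$ and $K=2$, then also $\Pi^{DR}(\mathcal E)\le e^{-0.24n}$.*

The proof is in Appendix D.

### 3.3 Marginal likelihood and model selection consistency

Put

$$b_*=1+\frac{2(\alpha-\lambda)}q>1.$$

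**Theorem 1.** *In the setting of Sections 1.1 and 2.1, for all $q$, $K_0$, $\alpha>0$ and $b\ge1$, the penalties (1.2) are*

$$a_{DN}=\lambda,\qquad a_{VI}=\frac q2\min\{1,(b_*-b)_+\},\qquad a_{CR}=\min\Big\{\alpha,\ \lambda+\frac{bq}2\Big\}.$$

*Under these three priors, $BF_{K,K_0}$ is negligible for $K<K_0$. Hence DN and CR are consistent, and VI is consistent when $b<b_*$.*

*Proof.* For CR, (3.4) shows that the argument for (3.1) applies with only constant factors changed. Thus $a_{CR}=\omega(b)$.

For VI and DN, bound the marginal likelihood from below by Lemmas 1(a), 2(b) and 3(a). For the upper bound use the decomposition in Lemma 3(b). The small measure contributes $O_p(n^{-A})f_0(\mathbf y)$ by (2.2). The contribution of $\widetilde\psi\,\Pi$ outside $\mathcal N$ is negligible relative to $f_0(\mathbf y)$, by Lemma 1(b). On $\mathcal N$, use (2.2) and Lemma 2(a).

For $K<K_0$ this makes $m_K^\bullet/f_0$ negligible. For $K\ge K_0$ it gives

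$$\frac{m_K^{VI}(\mathbf y)}{f_0(\mathbf y)}=n^{-e(b)-(K-K_0)\omega(b)+(K-1)\omega(b-1)+o_p(1)},$$

$$\frac{m_K^{DN}(\mathbf y)}{f_0(\mathbf y)}=n^{-e(b)-(K-K_0)(\lambda+bq/2)+(K-1)bq/2+o_p(1)}.$$

Dividing by the case $K=K_0$ gives $a_{DN}=\lambda$ and $a_{VI}=\omega(b)-\omega(b-1)$. The latter equals the stated expression. ∎

In particular, $a_{DN}\le q/4$ and $a_{VI}\le q/2$. No choice of $\alpha$ and $b\ge1$ lets either reading of the original prior reach the Schwarz penalty. Moreover, $a_{VI}$ falls to zero as the baseline becomes more diffuse, the opposite of the effect described by Bartlett (1957). Beyond $b_*$ the Bayes factors have exact limits.

**Theorem 2.** *In the same setting, let $b>b_*$. Under the VI prior, for every $K\ge K_0$,*

$$BF_{K,K_0}\ \xrightarrow{\ p\ }\ \binom{K-1}{K_0-1}\,2^{-(K-K_0)\alpha}.$$

*Hence VI is inconsistent for every $f_0$.*

*Proof.* **Step 1: occupied components.** Expand the likelihood as a sum over allocations of observations to components. Let $m_j^{s,\circ}$ be the part of $m_j^s$ that comes from allocations using all $j$ labels.

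Under the Dirichlet law, $w_1+\dots+w_j$ is independent of the renormalized first $j$ weights, which are again Dirichlet. This gives the decomposition of Nobile (2004):

$$m_K^s=\sum_{j=1}^K\binom Kj\rho_{K,j}(n)\,m_j^{s,\circ},\qquad \rho_{K,j}(n)=\frac{\Gamma(K\alpha)\Gamma(n+j\alpha)}{\Gamma(j\alpha)\Gamma(n+K\alpha)}\sim\frac{\Gamma(K\alpha)}{\Gamma(j\alpha)}n^{-(K-j)\alpha}.\tag{3.5}$$

Let $s\in\{b-1,b\}$, so that $\alpha<\lambda+sq/2$. With probability tending to one, $\max_i|y_i|\le\frac12\log n$.

Consider the part of $m_j^{s,\circ}/f_0$ in which some $|\mu_k|>\log n$. That component must generate an observation. The expectation of this part on the above event is therefore at most $nP\{|N(0,I)|>\frac12\log n\}$, which is negligible.

By (3.1) and (3.2), it follows that $m_j^{s,\circ}=o_p(n^{-(j-K_0)\alpha}m_{K_0}^s)$ for $j>K_0$. The terms with $j<K_0$ are negligible relative to $m^s_{K_0}$. So allocations using exactly $K_0$ labels carry a fraction $1-o_p(1)$ of (3.5), and

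$$m_K^s=(1+o_p(1))\binom K{K_0}\rho_{K,K_0}(n)\,m_{K_0}^s.\tag{3.6}$$

**Step 2: the imaginary data.** For VI we have $\widetilde m_K=m_K^{b-1}$. Put

$$R(\mathbf z)=K\rho_{K,1}(n)\,\widetilde m_1(\mathbf z)/\widetilde m_K(\mathbf z).$$

By (3.5), $0\le R\le1$. By (3.6) with true density $\phi$, $R\to1$ in probability when $\mathbf z$ is drawn from $\phi$.

The same holds, uniformly, when $\mathbf z$ is drawn from $p_{\theta'}$ and $\theta'$ has bounded means. This follows from the Cauchy–Schwarz inequality, because

$$\int p_{\theta'}^2/\phi=\sum_{k,l}w_kw_le^{u_k\cdot u_l}\le e^{C/n}.$$

**Step 3: the real data.** By (3.3),

$$K\rho_{K,1}(n)\,m_K^{VI}(\mathbf y)=\int f_\theta(\mathbf y)\,E_{p_\theta}[R]\,d\Pi.$$

Let $D=\{\max_{i,l}|z_i-z_l|>\log n\}$. We may replace $R$ by $R1_{D^c}$. Indeed, by (2.2) the error divided by $f_0(\mathbf y)$ has mean $\int_DR\,\widetilde m_K\le\int_D\widetilde m_1$, which is negligible.

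Since $0\le R\le1$, Step 1 and the symmetry of the labels give

$$K\rho_{K,1}(n)\,m_K^{VI}=\binom K{K_0}\rho_{K,K_0}(n)\,m^b_{K_0}\,\big(E'[R1_{D^c}]+o_p(1)\big).\tag{3.7}$$

Under $E'$, the sample $\mathbf z$ is drawn from $p_\theta$, and $\theta$ has three independent parts:

- the renormalized first $K_0$ components $\theta'$ follow the baseline posterior under $M_{K_0}$;
- the other components have total weight $W\sim\mathrm{Beta}((K-K_0)\alpha,K_0\alpha+n)$, with $W=0$ if $K=K_0$;
- their means and relative weights follow the baseline.

The posterior of $\theta'$ concentrates on $\mathcal N$, by Lemma 1(b) and (3.1). Its means are therefore bounded with probability tending to one.

The probability that every $z_i$ comes from $\theta'$ is

$$E'(1-W)^n=\rho_{K,K_0}(2n)/\rho_{K,K_0}(n)\to2^{-(K-K_0)\alpha}.$$

On this event $R1_{D^c}\to1$, by Step 2. Otherwise some $z_i$ comes from an extra component, whose rescaled mean has order $n^{(b-1)/2}\gg\log n$. Apart from an event of vanishing probability, another $z_l$ comes from $\theta'$ and $D$ occurs.

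Hence $E'[R1_{D^c}]\to2^{-(K-K_0)\alpha}$ in probability. Divide (3.7) by its case $K=K_0$, and use $\rho_{K,1}=\rho_{K,K_0}\rho_{K_0,1}$ and $\frac{K_0}K\binom K{K_0}=\binom{K-1}{K_0-1}$. ∎

The DR variant fails in the other direction, and it does so at every $b\ge1$. Put $\Delta=\min_t\int f_0\log(f_0/\phi_t)$.

**Theorem 3.** *For each $q$ and $K\ge2$ there is $\kappa>0$ such that, for all $\alpha>0$, all $b\ge1$ and every true mixture with $\Delta<\kappa$, the DR prior gives*

$$BF_{K,1}=O_p\big(n^{-(K-1)\alpha}\big).$$

*For $q=1$ and $K=2$ one may take $\kappa=0.24$. In particular, if $\Delta$ is below a positive constant depending only on $q$ and $\bar K$, the posterior probability of $M_1$ tends to one, whatever $K_0$ is.*

*Proof.* Under $M_1$ the DR prior equals the baseline. Thus $m_1(\mathbf y)=f_0(\mathbf y)e^{-n\Delta+o_p(n)}$. With probability tending to one,

$$m_1(\mathbf y)\ge c\,n^{-bq/2}\int\phi_t(\mathbf y)\,dt=c\,n^{-bq/2}(2\pi/n)^{q/2}\sup_t\phi_t(\mathbf y).\tag{3.8}$$

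By Lemma 4 and (2.2), the event $\mathcal E$ contributes $O_p(e^{-\kappa n})f_0(\mathbf y)$ to $m_K^{DR}$. This is exponentially smaller than $m_1$ when $\Delta<\kappa$. It is the only step that uses the size of $\kappa$, so $0.24$ is admissible when $q=1$ and $K=2$.

Now let $\theta\notin\mathcal E$, and assume $\max_i|y_i|\le\log n$. If $\mu_k$ has the smallest norm, then

$$f_\theta(y_i)\le x_i+e^{-2\sqrt n},\qquad x_i=w_k\phi(y_i-\mu_k).$$

If all $x_i\ge e^{-\sqrt n}$, then $|\mu_k|\le\sqrt n$ and $f_\theta(\mathbf y)\le2\prod_ix_i$. If some $x_i<e^{-\sqrt n}$, the inequality $x_l^2\le x_ie^{|y_i-y_l|^2}$ gives $f_\theta(y_l)\le e^{-\sqrt n/3}$ for all $l$. In either case,

$$f_\theta(\mathbf y)\le2\sum_kw_k^n\,\phi_{\mu_k}(\mathbf y)\,1\{|\mu_k|\le\sqrt n\}+e^{-n^{3/2}/3}.$$

Integrate this using Lemma 4. The last term is negligible relative to $m_1=e^{-O_p(n)}$. So is the contribution of $\nu_1$, by (3.8). The contribution of $\nu_2$ is at most

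$$C\,E[w_1^n]\,n^{-bq/2}\int\phi_t(\mathbf y)\,dt\le Cn^{-(K-1)\alpha}m_1(\mathbf y).\qquad∎$$

### 3.4 Numerical illustrations

The table lists exact penalties from Theorem 1 for uniform weights, $\alpha=1$.

| $q$ | $g_0$ | DN | VI | CR | Schwarz |
|---|---|---|---|---|---|
| 1 | $n^2$ | 1/4 | 1/2 | 3/4 | 1 |
| 1 | $n^3$ | 1/4 | 1/4 | 1 | 1 |
| 1 | $n^4$ | 1/4 | 0 | 1 | 1 |
| 2 | $n^2$ | 1/2 | 1/2 | 1 | 3/2 |
| 2 | $n^3$ | 1/2 | 0 | 1 | 3/2 |

The critical scale for VI is $g_0=n^{7/2}$ when $q=1$, and $g_0=n^{2+1/q}$ when $q\ge2$. It approaches the default as the dimension grows. Above it, three true components give $BF_{4,3}\to3/2$, so the Bayes factor prefers a wrong model.

For Theorem 3, take $f_0=\frac12N(-0.9,1)+\frac12N(0.9,1)$. Since $x\mapsto\log\cosh\sqrt x$ is concave,

$$\Delta=E\log\cosh(0.9Y)-0.405\le\log\cosh\big(0.9\sqrt{1.81}\big)-0.405<0.2 .$$

The data have variance $1.81$. Nevertheless, the DR-PEP Bayes factor of the true model against a single normal of variance $1$ tends to zero.

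## 4 Discussion

Three findings for normal regression fail in normal location mixtures: the identity of DR-PEP with PEP, the common Schwarz penalty, and the consistency of both variants. The order of parsimony also changes, since CR-PEP has a strictly larger penalty than either reading of the original prior.

DN and CR remain consistent throughout the range studied. Of these two, only DN has a penalty that never depends on the baseline scale, and that penalty is the fixed-prior exponent $\lambda$.

Our results assume a known spherical variance and a bounded number of components. They do not decide the consistency of VI at the single value $b=b_*$, or the behaviour of DR when $\Delta$ is large.

## Appendix

### A Derivation of Lemma 1

(a) By Jensen's inequality,

$$E\Big(\int_{\mathcal C}L_\theta\,d\nu\big/\nu(\mathcal C)\Big)^{-r}\le\sup_{\mathcal C}EL_\theta^{-r}\le e^{B_r}.$$

Markov's inequality gives the first claim. The second is the Cauchy–Schwarz bound $P(S)^2\le P_\theta(S)\,EL_\theta^{-1}$.

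(b) For $A'$ large enough, the set $\{\max_k|\mu_k|\le n^{s+1},\ \min_kw_k\ge n^{-A'}\}$ misses prior mass at most $n^{-3A}$. On it, $|\nabla_\theta\log p_\theta(y)|\le n^{O(1)}(1+|y|)$. So $\theta\mapsto p_\theta$ is $n^{O(1)}$-Lipschitz in $L^1$.

Cover the part of this set where $H(p_\theta,p)>\varepsilon$ by $n^{O(1)}$ cells of $L^1$-diameter $n^{-3A-1}$. Choose $\theta_j$ in each cell and put $T_j=\{L_{\theta_j}\ge1\}$. Then

$$P(T_j)+P_{\theta_j}(T_j^c)\le(1-\varepsilon^2/2)^n\le e^{-n^{2\eta}/2}.$$

Thus $\bigcup_jT_j$ has negligible probability, and $P_\theta(T_j^c)\le2n^{-3A}$ throughout cell $j$. On the complement of the union, the integral has expectation at most $3n^{-3A}$. Apply Markov's inequality. ∎

### B Derivation of Lemma 2

(a) We first obtain local inequalities of the kind used by Chen (1995) and Gassiat and van Handel (2014), allowing unbounded means.

For a polynomial $Q$ and $Z\sim N(0,I)$,

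$$\int Q(y)e^{-|y|^2/2}\phi_\mu(y)\,dy=2^{-q/2}e^{-|\mu|^2/4}\,E\,Q(\mu/2+Z/\sqrt2).$$

The map from $Q$ to the last expectation is triangular, and hence a bijection on polynomials. So every function $v(\mu)=\text{constant}+\text{polynomial}\times e^{-|\mu|^2/4}$ is the $\phi_\mu$-mean of a bounded function. On $\mathcal N$, therefore,

$$\Big|\sum_kw_kv(\mu_k)-\sum_jw_j^0v(\mu_j^0)\Big|\le C_v\,\varepsilon.\tag{B.1}$$

By polynomial interpolation, the values and gradients of $v$ at the points $\mu_j^0$ can be prescribed freely.

Let $d(\mu)=\min\{1,\min_j|\mu-\mu_j^0|\}$. Take $v$ equal to $1$ at infinity and vanishing, with its gradient, at every $\mu_j^0$. Adding a large multiple of $e^{-|\mu|^2/4}\prod_j|\mu-\mu_j^0|^2$ makes $v\ge d^2/2$. By (B.1),

$$\sum_kw_k\,d(\mu_k)^2\le C\varepsilon.\tag{B.2}$$

Take small disjoint balls around the $\mu_j^0$, and let $I_j$ index the components in ball $j$. Apply (B.1) to functions with one prescribed value or partial derivative equal to $1$ and all the others equal to $0$. The Taylor remainders are $O(d^2)$, so (B.2) gives

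$$\Big|\sum_{k\in I_j}w_k-w_j^0\Big|+\Big|\sum_{k\in I_j}w_k(\mu_k-\mu_j^0)\Big|\le C\varepsilon.\tag{B.3}$$

Each $I_j$ thus contains a component of weight at least $c$, which we call its leader. This proves the first assertion.

If $|\mu_k|>n^{2\eta}$, the set $\{|y|>n^{2\eta}/2\}$ has $f_\theta$-probability at least $w_k/2$ and negligible $f_0$-probability. On $\mathcal N$ this forces $w_k\le C\varepsilon^2$.

There are finitely many choices of leaders; fix one. Measure each other pair $(w_k,\mu_k)$ by $w^{\alpha-1}dw\otimes N(0,n^sI)$. The admissible pairs with $|\mu_k|>n^{2\eta}$ have measure at most $C\varepsilon^{2\alpha}\le n^{-\alpha+O(\eta)}$. By (B.2), the remaining ones have measure at most

$$Cn^{-sq/2}\int_{|\mu|\le n^{2\eta}}\min\{1,\varepsilon/d(\mu)^2\}^\alpha\,d\mu\le n^{-sq/2-\lambda+O(\eta)}.$$

Given these pairs, (B.3) confines the $K_0-1$ free leader weights to intervals of length $C\varepsilon$. It confines the leader means to balls of radius $C\varepsilon$. This contributes a factor $n^{-e(s)+O(\eta)}$, and both bounds follow.

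(b) To define $\mathcal C_1$, require $|w_j-w_j^0|\le n^{-1/2}$ and $|\mu_j-\mu_j^0|\le n^{-1/2}$ for $2\le j\le K_0$. For $k>K_0$ require:

- $w_k\in[n^{-1/2},2n^{-1/2}]$ and $|\mu_k-\mu_1^0|\le1$, if $\alpha\le q/2$;
- $w_k\in[w_1^0/(4K),\,w_1^0/(2K)]$ and $|\mu_k-\mu_1^0|\le n^{-1/4}$, if $\alpha>q/2$.

With $I=\{1,K_0+1,\dots,K\}$, let $\mu_1$ range over the ball on which $|\sum_{k\in I}w_k(\mu_k-\mu_1^0)|\le n^{-1/2}$.

Multiplying the measures of these ranges gives the stated mass. Also $\sum_{k\in I}w_k|\mu_k-\mu_1^0|^2\le Cn^{-1/2}$. A second-order expansion of $\phi_\mu$ then gives (2.3), so $\mathcal C_1$ is close to $f_0$.

For $\mathcal C_2$, let the components $k>K_0$ have $w_k\le1/n$ and arbitrary means. Let the renormalized first $K_0$ components $\theta'$ lie in the set $\mathcal C_1$ of model $M_{K_0}$. The mass is as stated, and closeness follows from $f_\theta\ge(1-K/n)f_{\theta'}$. ∎

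### C Derivation of Lemma 3

In the rescaled problem the imaginary data are drawn from $\phi_t$, with $t\sim N(0,n^{b-1}I)$. Write $\gamma=\gamma_\bullet$. We first show that there are sets $\mathcal C(t)$, close to $\phi_t$ uniformly in $t$, such that

$$\Pi(\mathcal C(t))\ge c\,n^{-bq/2-(K-1)\gamma}e^{-K|t|^2/n^{b-1}},\qquad \Pi\{H(p_\theta,\phi)\le\varepsilon\}\le n^{-bq/2-(K-1)\gamma+O(\eta)}.\tag{C.1}$$

**Proof of (C.1) for VI.** Here $p_\theta=\sum_kw_k\phi_{u_k}$. Apply Lemma 2 with true density $\phi$ and $s=b-1$, and translate its sets by $t$.

**Proof of (C.1) for DN.** Let $g_u\propto\max_k\phi_{u_k}$, and let $w_{\min}$ be the smallest weight. Since $p_\theta(z)\propto(\sum_kw_ke^{-n|z-u_k|^2/2})^{1/n}$,

$$w_{\min}^{1/n}\le p_\theta/g_u\le w_{\min}^{-1/n}.\tag{C.2}$$

We claim that

$$\|g_u-\phi_t\|_1\ge c\min\{1,\max_k|u_k-t|\}.\tag{C.3}$$

By translation take $t=0$, and put $|u|=\max_k|u_k|$. A sequence along which (C.3) fails with $c\to0$ has a subsequence of one of three types.

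- If $|u|\to\infty$, the bound $g_u\ge\phi_{u_k}/K$ keeps the distance away from zero.
- If $u\to u'\ne0$, then $g_{u'}/\phi$ is unbounded, so $g_{u'}\ne\phi$.
- If $u\to0$ and $u/|u|\to v$, then $(g_u/\phi-1)/|u|$ converges pointwise to $\max_kv_k\cdot z-E\max_kv_k\cdot Z$. This limit is continuous and not constant, so Fatou's lemma keeps $\|g_u-\phi\|_1/|u|$ away from zero.

Each case is a contradiction, which proves (C.3).

The set $\{w_{\min}<e^{-\sqrt n}\}$ has negligible prior mass. Outside it, (C.2) and (C.3) give

$$H(p_\theta,\phi_t)\le\varepsilon\ \Longrightarrow\ \max_k|u_k-t|\le C\varepsilon.\tag{C.4}$$

In the other direction, suppose that $\max_k|u_k-t|\le Cn^{-1/2}$ and $w_{\min}\ge1/n$. Then $|\log(p_\theta/\phi_t)|\le Cn^{-1/2}(1+|z-t|)$. By (2.3) these $\theta$ form a set close to $\phi_t$, which we take as $\mathcal C(t)$. Both parts of (C.1) follow.

**Part (a).** Direct integration gives $\widetilde m_1(\mathbf z)/\phi(\mathbf z)\ge(1+n^b)^{-q/2}$. Together with (C.1), (2.2) and Lemma 1(b), this shows that the event

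$$\widetilde m_1(\mathbf z)/\widetilde m_K(\mathbf z)\ge n^{(K-1)\gamma-O(\eta)}$$

has probability tending to one under $\phi$. By (3.3), it suffices to bound its probability under $p_\theta$ away from zero.

For DN we have just shown that $\mathcal C_1$ is close to $\phi$, so Lemma 1(a) applies.

For VI, let $p_0$ be the inflated and rescaled version of $f_0$. It is close to $\phi$ by (2.3). The passage from $f_\theta$ to $p_\theta$ adds independent noise and rescales. By Jensen's inequality it cannot increase $\int(f_0/f_\theta)^rf_0$. So $\mathcal C_1\cup\mathcal C_2$ is close to $p_0$, and we apply Lemma 1(a) twice.

**Part (b).** From the joint law of $(t,\mathbf z,\theta)$ discard, in turn, the outcomes where:

1. $|t|^2>A'n^{b-1}\log n$, for a large constant $A'$;
2. $\widetilde m_K(\mathbf z)/\phi_t(\mathbf z)\le n^{-\eta}\,\Pi(\mathcal C(t))$;
3. $H(p_\theta,\phi_t)>\varepsilon$ or $w_{\min}<e^{-\sqrt n}$.

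Each step removes probability $O(n^{-A})$. For the first this is a normal tail bound. For the second use Lemma 1(a) with $r>A/\eta$. After these two steps the posterior denominator is at least $n^{-O(1)}$, so Lemma 1(b) and (2.2) handle the third.

Since $EL_\theta=1$, the remaining law of $\theta$ has density

$$\widetilde\psi(\theta)\le n^{\eta}\int_{|t|^2\le A'n^{b-1}\log n}\frac{1\{H(p_\theta,\phi_t)\le\varepsilon\}}{\Pi(\mathcal C(t))}\,N(dt;0,n^{b-1}I)\le n^{O(1)}.\tag{C.5}$$

Let $\theta\in\mathcal N$. For VI we have $H(p_\theta,\phi)\le C\varepsilon$, so only $|t|\le C\varepsilon$ contributes to (C.5).

For DN some $\mu_k$ is bounded, so (C.4) again forces $|t|\le C\varepsilon$. It also forces $\max_k|\mu_k|\le Cn^\eta$, and hence $\theta\in\mathcal B$.

The range $|t|\le C\varepsilon$ has probability at most $n^{-bq/2+O(\eta)}$. Substituting (C.1) into (C.5) gives the bound on $\mathcal N$. ∎

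### D Derivation of Lemma 4

Write $y_i^*=t+\sqrt n\,\xi_i$ and $\mu_k=t+\sqrt n\,v_k$. The $\xi_i$ are standard normal and independent of $t$. Put

$$Q_n(v)=n^{-1}\sum_i\min_k|\xi_i-v_k|^2 .$$

Then

$$w_{\min}\,e^{-nQ_n(v)/2}\le(2\pi)^{q/2}f_\theta(\mathbf y^*)^{1/n}\le e^{-nQ_n(v)/2}.$$

So the posterior in (2.1) is at most $1/E[w_{\min}]$ times the product of the Dirichlet law and

$$\nu(d\mu\mid t,\xi)\propto e^{-nQ_n(v)/2}\,\Pi(d\mu).$$

**Degenerate centres are unlikely.** We use a truncation argument in the style of Pollard (1981). Let $V_j$ be the minimum of $E\min_{k\le j}|\xi-v_k|^2$ over $j$ centres. The normal law has full support, so $\beta=(V_{K-1}-V_K)/4>0$.

Truncate the criterion by the factor $1\{|\xi|\le M\}$. Its population minimum over $K-1$ centres increases to $V_{K-1}$ as $M\to\infty$. This follows from monotone convergence and compactness, once centres at infinity are allowed.

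Projecting centres onto the ball of radius $M$ does not increase the truncated criterion. Fix $M$ large and apply Hoeffding's inequality on a finite net. With probability $1-Ce^{-cn}$, the truncated sample criterion is then at least $V_{K-1}-\beta/2$ for every set of $K-1$ centres.

Call $v$ *degenerate* if some $|v_k|>4M$, or if two centres lie within $\beta/(20M)$ of each other.

- Suppose $|v_k|>4M$. If another centre has norm at most $2M$, deleting $v_k$ leaves the truncated criterion unchanged. If none does, the single centre $0$ does at least as well as $v$.
- Otherwise all norms are at most $4M$. Deleting one of the two nearby centres raises the truncated criterion by at most $\beta/2$.

On the above event, therefore, $Q_n\ge V_{K-1}-\beta$ at every degenerate $v$.

By Chernoff's bound, $Q_n\le V_K+\beta$ on a small fixed neighbourhood $U$ of an optimal $K$-tuple, again with probability $1-Ce^{-cn}$. The baseline mass of $\{v\in U\}$ is at least $n^{-O(1)}e^{-K|t|^2/n^b}$. Moreover, $K|t|^2/n^b\le\beta n/2$ with probability $1-Ce^{-cn}$.

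On these events, $\nu(\text{degenerate}\mid t,\xi)\le n^{O(1)}e^{-\beta n/2}$. All the exponential rates depend only on $q$ and $K$.

Average $\nu$ over $(t,\xi)$, and let $\nu_1$ and $\nu_2$ be its degenerate and non-degenerate parts. Then $\nu_1$ has mass at most $e^{-\kappa n}$ for some $\kappa(q,K)>0$. Since $\mathcal E$ implies degeneracy, $\nu_2(\mathcal E)=0$.

**The density bound.** If $v$ is non-degenerate and $|\mu_k|\le\sqrt n$, then $|t|\le(4M+1)\sqrt n$. For such $t$, the baseline density varies by a bounded factor over $\mathcal V=\{\max_l|v_l|\le4M\}$, because $b\ge1$.

The conditional density of $v$ on $\mathcal V$ is therefore at most $Ce^{-nQ_n(v)/2}/\int_{\mathcal V}e^{-nQ_n/2}$, which does not involve $t$. The density of $t$ is at most $n^{-bq/2}$. Since $\mu_k=t+\sqrt n\,v_k$, the claimed bound follows.

**The case $q=1$, $K=2$.** Put $T=\sum_i|y_i^*|/\sqrt n$ and $G=\phi(\mathbf y^*)^{1/n}$. On $\mathcal E$,

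$$f_\theta(\mathbf y^*)^{1/n}\le G\exp(n^{-1/6}T).$$

Fix $x>0$. The parameters with both weights at least $1/3$, and with means within distance $1$ of $x\sqrt n$ and $-x\sqrt n$, have baseline mass at least $n^{-O(1)}$. For them,

$$f_\theta(\mathbf y^*)^{1/n}\ge\tfrac13G\exp\{(x-n^{-1/2})T-(x\sqrt n+1)^2/2\}.$$

Hence $\Pi^{DR}(\mathcal E)\le e^{nx^2/2+o(n)}\,Ee^{-(x-o(1))T}$.

Among normal variables $Z$ of unit variance, $Ee^{-x|Z|}$ is largest at mean zero. There it equals $2e^{x^2/2}\Phi(-x)$, where $\Phi$ is the standard normal distribution function. Conditioning on $t$, we obtain

$$\Pi^{DR}(\mathcal E)\le\{2e^{x^2}\Phi(-x)+o(1)\}^n.$$

At $x=0.6$ we have $\Phi(-x)<0.2743$, so $2e^{x^2}\Phi(-x)<e^{-0.24}$. ∎

## References

Bartlett, M. S. (1957). A comment on D. V. Lindley's statistical paradox. *Biometrika* 44, 533–534.

Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. *Annals of Statistics* 36, 938–962.

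Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23, 221–233.

Fouskakis, D., Ntzoufras, I. and Draper, D. (2015). Power-expected-posterior priors for variable selection in Gaussian linear models. *Bayesian Analysis* 10, 75–107.

Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2018). Power-expected-posterior priors for generalized linear models. *Bayesian Analysis* 13, 721–748.

Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2020). Variations of power-expected-posterior priors in normal regression models. *Computational Statistics & Data Analysis* 143, 106836. arXiv:1609.06926.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Transactions of the American Mathematical Society* 366, 1047–1072.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

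Kass, R. E. and Wasserman, L. (1995). A reference Bayesian test for nested hypotheses and its relationship to the Schwarz criterion. *Journal of the American Statistical Association* 90, 928–934.

Nobile, A. (2004). On the posterior distribution of the number of components in a finite mixture. *Annals of Statistics* 32, 2044–2073.

Pérez, J. M. and Berger, J. O. (2001). Analysis of mixture models using expected posterior priors, with application to classification of gamma ray bursts. In *Bayesian Methods with Applications to Science, Policy and Official Statistics*.

Pérez, J. M. and Berger, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* 89, 491–511.

Pollard, D. (1981). Strong consistency of k-means clustering. *Annals of Statistics* 9, 135–140.

Porwal, A. and Rodríguez, A. (2021). Laplace power-expected-posterior priors for generalized linear models with applications to logistic regression. arXiv:2112.02524.

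Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B* 73, 689–710.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics* 6, 461–464.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
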